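# The Minimax Regret of Heavy-Tailed Linear Bandits on Every Finite Action Set

Claude

*Autonomous unpublished manuscript*

## Abstract

A heavy-tailed linear bandit has $N$ known actions in $\mathbb R^d$, linear mean rewards, and noise with a bounded $p$-th moment, where $1<p\le2$. Let $q=p/(p-1)$. The minimax regret is known for the hardest set of polynomially many actions. For a given set, the coefficient of $T^{1/p}$ can be as small as $d^{1/q}$ or as large as $\sqrt d$, and what decides it has been open. We assign to each action set an *effective number of arms* $K$, defined by an explicit $L_q$ design problem, and prove that it governs the regret at every horizon. At confidence $1-\delta$, with $\delta<1/16$ and $\delta\le1/N$, the minimax regret is $\Theta([K\log(1/\delta)]^{1/q}T^{1/p})$. The constants depend only on $p$, and the rate is the same for stationary rewards and adaptive adversaries. In expectation, the regret is $K^{1/q}T^{1/p}$ up to a factor $[\log(e+N/K)]^{1/q}$. The lower bound comes from a duality theorem that finds a hard code inside every action set. The matching algorithm solves one convex program per round. We also show that adding a single action can change $K$ from order $d^{q/2}$ to order $d$, and that abandoning actions once they are known to be suboptimal can increase the regret by a polynomial factor.

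## 1 Introduction

Linear bandits transfer information between actions through their feature vectors. One would expect the benefit to depend on how those vectors are arranged, but with light-tailed noise it hardly does. The theorem of Kiefer & Wolfowitz (1960) gives all spanning sets in $\mathbb R^d$ designs of equal quality. Over long horizons, each such set has regret $\sqrt{dT}$ up to a factor $\sqrt{\log N}$.

Heavy tails destroy this uniformity. Let $\mathcal A=\{a_1,\dots,a_N\}$ consist of $N\ge2$ distinct points of the Euclidean unit ball $B_2^d$. A stationary instance is a parameter $\theta\in B_2^d$ together with reward laws $P_1,\dots,P_N$ such that

$$\mathbb E_{P_i}Y=a_i^\top\theta,\qquad \mathbb E_{P_i}|Y-a_i^\top\theta|^p\le1,\qquad 1<p\le2. \tag{1.1}$$

Each pull of action $i$ returns a fresh draw from $P_i$. Put $q=p/(p-1)$. Orthonormal actions have regret of order $d^{1/q}T^{1/p}$ (Bubeck et al., 2013; Wei & Srivastava, 2020). Anonymous (2026) proved that, for $N\le d^B$ and large $d$, the hardest action set has regret of order

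$$\min\Big\{T,\ \sqrt d\,\big[\log(1+N/d^{q/2})\big]^{1/q}T^{1/p}\Big\}. \tag{1.2}$$

For $p<2$, these two rates can differ by a power of $d$, and neither tells a learner what is achievable on the set it actually faces. Anonymous (2026) and Tajdini et al. (2025) both close with a version of the following question.

> *Which property of an action set determines its regret under heavy-tailed rewards?*

We answer it with a quantity $K$, the effective number of arms, defined in (3.2). Our contributions are the following.

- **A rate for every action set and horizon.** For $\delta<1/16$ with $\delta\le1/N$, the minimax regret at confidence $1-\delta$ is
$$\Theta_p\big([K\log(1/\delta)]^{1/q}T^{1/p}\big).\tag{1.3}$$
We determine the expected regret up to a factor $[\log(e+N/K)]^{1/q}$. The upper bound in (1.2) follows as a special case.

- **A converse to the low-coherence lower bound.** Anonymous (2026) showed that nearly orthogonal codes are hard. We define a broader class of codes and prove that every action set contains one that accounts for the whole rate (1.3).

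- **An algorithm that adapts to the geometry.** Design FTRL optimizes its sampling distribution and its estimators together. It attains (1.3) against adaptive adversaries as well, and it need not be told $K$.

- **Effects that do not occur with finite variance.** One additional action can turn a hardest set into an easiest one. Minimizing regret can be polynomially harder than estimating all the means. An optimal policy may have to keep playing actions long after it could have certified that they are suboptimal.

**Organization.** Section 2 discusses earlier work, and Section 3 states the results. Sections 4 and 5 treat the lower and upper bounds. Appendix A completes the analysis of the algorithm, and Appendix B evaluates $K$ on examples.

## 2 Related Work

Bubeck et al. (2013) introduced bandits with a bounded $p$-th moment. Our lower bound uses rare, large rewards in the same way as theirs. For linear rewards, Tajdini et al. (2025) gave an upper bound that depends on the action set through least-squares weights, and lower bounds for particular sets. Zhao et al. (2025) developed follow-the-regularized-leader (FTRL) with clipped estimates and a bonus that offsets the clipping bias. Tajdini et al. (2026) studied the related regression problem under a fourth-moment condition on the design.

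Our starting point is Anonymous (2026). We build on two of its ideas: hiding the optimal action in a code, and switching between direct and linear estimates action by action. Its two-channel construction yields a logarithmic factor in expectation for low-coherence sets, which our general lower bound does not reproduce.

The decision-estimation coefficient bounds the regret of general model classes through a minimax problem involving Hellinger distances (Foster et al., 2021; 2022; 2023; Chen et al., 2024). Those bounds are formulated for bounded rewards and leave a gap given by an estimation complexity. Our quantity $G_n$ can be read as a finite-dimensional coefficient of this kind for model (1.1), and our algorithm follows the exploration-by-optimization principle (Lattimore & Szepesvári, 2020; Lattimore & György, 2021). What we add is the geometric formula, its equivalence with codes, the match up to constants, and the dependence on $N/K$ in place of $N$.

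Several smaller ingredients are classical. The duality between linear estimators and a modulus of continuity is that of Donoho (1994). Optimistic estimates for high-probability regret go back to Auer et al. (2002), and Bubeck et al. (2018) combined entropy with a logarithmic barrier. For symmetric sets and large $n$, the design value $G_n^\circ$ below is a rescaled $q$-summing norm (Pietsch, 1967).

Dependence on the action set has also been studied under misspecification (Lattimore et al., 2020) and for light-tailed kernel bandits (Ma & Scarlett, 2026). Lattimore & Szepesvári (2017) showed that optimism can miss the optimal instance-dependent regret. Theorem 3.4 finds a similar failure in the minimax rate.

## 3 Main Result

### 3.1 Setting and Notation

On a stationary instance, let $\mathrm{Reg}_T=\sum_{t\le T}(\max_ja_j^\top\theta-a_{I_t}^\top\theta)$, where $I_t$ is the index played in round $t$. We write $\mathfrak R_T(\mathcal A)$ for the minimax value of $\mathbb E\,\mathrm{Reg}_T$. We write $\mathfrak R_{T,\delta}(\mathcal A)$ for the infimum of the numbers $r$ such that some policy has $\Pr(\mathrm{Reg}_T>r)\le\delta$ on every instance. Policies may be randomized and know $\mathcal A$, $p$, $T$ and $\delta$.

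An *adaptive adversary* sees the past and then chooses, for round $t$, a parameter $\theta_t\in B_2^d$ and laws satisfying (1.1). In that model we put $\mathrm{Reg}_T(j)=\sum_t(a_j-a_{I_t})^\top\theta_t$.

Let $\mathcal P_N$ be the probability simplex, let $\bar a_\pi=\sum_i\pi_ia_i$, and let $D\le2$ be the diameter of $\mathcal A$. For $\pi\in\mathcal P_N$ and real $n>0$, define a norm and its dual by

$$\|\theta\|_{\pi,n}=\Big(\|\theta\|_2^q+n\sum_i\pi_i|a_i^\top\theta|^q\Big)^{1/q},\qquad W_{\pi,n}(x)=\max_{\|\theta\|_{\pi,n}\le1}x^\top\theta. \tag{3.1}$$

At $p=2$, $W_{\pi,n}$ is the usual confidence width of ridge regression with $n$ samples from $\pi$.

Let $\omega$ range over the laws of a random pair $(J,J')$ of indices, and let $w(\omega)$ be the average of its two marginals. Set

$$G_n=\max_\omega\min_{\pi\in\mathcal P_N}\Big\{\|\bar a_\pi-\bar a_{w(\omega)}\|_2+\mathbb E_\omega W_{\pi,n}(a_J-a_{J'})\Big\},\qquad K_n=nG_n^q. \tag{3.2}$$

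We call $K_n=K_n(\mathcal A)$ the **effective number of arms**. The law $\omega$ describes the comparisons that the learner must resolve, and the second term measures how well $\pi$ resolves them. The first term bounds the reward lost by sampling from $\pi$ instead of playing the compared actions.

**Lemma 3.1 (Elementary properties).**

(i) $W_{\pi,n}(x)$ is continuous and convex in $\pi$, and $W_{\pi,n}(a_i)\le(n\pi_i)^{-1/q}$. If $\pi\ge\alpha\pi'$ coordinatewise with $0<\alpha\le1$, then $W_{\pi,n}\le\alpha^{-1/q}W_{\pi',n}$.

(ii) With the requirement that $c_j=0$ whenever $\pi_j=0$,
$$W_{\pi,n}(x)^p=\min_{c\in\mathbb R^N}\Big\{\Big\|x-\sum_jc_ja_j\Big\|_2^p+\sum_j|c_j|^p(n\pi_j)^{1-p}\Big\}.$$

(iii) $G_n\ge G_n^\circ:=\min_\pi\max_{j,k}W_{\pi,n}(a_j-a_k)\ge D(1+n)^{-1/q}$.

(iv) $K_n$ is nondecreasing in $n$, and $K_\infty:=\lim_nK_n\le2^q\min\{N,d^{q/2}\}$.

The proof is in Appendix A.1. Constants $c_p$ and $C_p$, and those implicit in $\asymp$, depend only on $p$ unless stated otherwise.

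### 3.2 The Minimax Rate

Write $\Lambda(K)=\log(1+N/\max\{1,K\})$.

**Theorem 3.2 (Regret on every finite action set).** *There is an absolute constant $c>0$ such that the following hold for all $1<p\le2$, all $d$, all finite $\mathcal A\subset B_2^d$ with $N\ge2$, and all $T\ge1$.*

*(a) Let $0<\delta<1/16$, $\ell=\log(1/\delta)$ and $K=K_{T/\ell}(\mathcal A)$. Then*
$$c\,(K\ell)^{1/q}T^{1/p}\le\mathfrak R_{T,\delta}(\mathcal A)\le C_p\big[K(\ell+\Lambda(K))\big]^{1/q}T^{1/p}.$$
*If also $\delta\le1/N$, then $\mathfrak R_{T,\delta}(\mathcal A)\asymp(K\ell)^{1/q}T^{1/p}$. In this case, one policy keeps $\max_j\mathrm{Reg}_T(j)$ within the same order, with probability at least $1-\delta$, against every adaptive adversary.*

*(b) Let $K=K_T(\mathcal A)$. Then*
$$c\,K^{1/q}T^{1/p}\le\mathfrak R_T(\mathcal A)\le C_p\big[K(1+\Lambda(K))\big]^{1/q}T^{1/p}.$$

**Scope of the theorem.** The dimension enters only through $K$, so the result also covers every bounded kernel on a finite domain. The constant $C_p$ stays bounded as $p\to1$. When $N\le d^B$, part (a) is already tight at $\delta=1/d$, with constants depending on $B$.

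Part (b) is tight up to constants when $N=O(K)$, but in general it leaves a gap. That gap is $O((\log d)^{1/q})$ for polynomially many actions and can be a power of $d$ for exponentially many. We do not close it. Section 3.3 shows that no formula in $K$ and $N$ alone could.

### 3.3 Comparison with Previous Bounds

**Table 1.** Coefficients of $T^{1/p}$ in the expected regret, for long horizons.

| Bound | Action sets covered | Coefficient |
|---|---|---|
| Lower, Tajdini et al. (2025) | products of simplices | $(d\log N/\log d)^{1/q}$ |
| Lower, Anonymous (2026) | unit vectors of coherence $\kappa\le1/2$ | $\kappa^{-1}[\log(1+N\kappa^q)]^{1/q}$ |
| Lower, this paper | all | $K^{1/q}$ |
| Upper, Anonymous (2026) | all | $\sqrt d\,[\log(1+N/d^{q/2})]^{1/q}$ |
| Upper, this paper | all | $[K(1+\Lambda(K))]^{1/q}$ |

Since $K(1+\log(1+N/K))$ increases with $K$, Lemma 3.1(iv) and Theorem 3.2(b) imply the upper bound in (1.2). On many sets the improvement is polynomial.

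**Proposition 3.3 (Examples).**

*(a) If $\mathcal A$ spans $\mathbb R^d$ and $d\ge2$, then $K_\infty\ge4^{-q}d$. In particular, $K_\infty\asymp d$ when $p=2$.*

*(b) Unit vectors with $|a_i^\top a_j|\le\kappa\le1/2$ for $i\ne j$ have $K_\infty\ge c_p\min\{N,\kappa^{-q}\}$.*

*(c) Let the actions be the suitably scaled vectors of all monomials of degree at most $k$ in $m$ variables, evaluated at any finite set of points. If they span $\mathbb R^d$, where $d=\binom{k+m}{m}\ge2$, then $K_\infty\asymp_{p,m}d$.*

*(d) Let $\mathcal A=\{m^{-1/2}(e_{i_1},\dots,e_{i_m}):i_1,\dots,i_m\in[k]\}$, with $k\ge2$ and $d=mk$. Then $K_\infty\asymp\min\{d\,m^{q-2},d^{q/2}\}$.*

Polynomial features in a fixed number of variables therefore have coefficient at most $O((d\log N)^{1/q})$, whereas (1.2) gives at least order $\sqrt d$ once $N\ge d^{q/2}$. The sets in (d) are the finite hard instances of Tajdini et al. (2025), who proved a lower bound with coefficient $(dm)^{1/q}$. For $q>3$ and $m\le\sqrt d$, these sets are harder than that by a factor of at least order $m^{1-3/q}$.

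**Both ends of Theorem 3.2(b) occur.** Fix $d^{q/2}\le N\le d^B$. By Proposition 3.3(b), the hard sets of Anonymous (2026) have $K_\infty\asymp_{p,B}d^{q/2}$, and by (1.2) they attain our upper bound. Now take $\lfloor d^{q/2}\rfloor$ orthonormal vectors in a larger space, and add convex combinations until there are $N$ actions. A policy may ignore the added actions. This set therefore has the same order of $K_\infty$ and attains our lower bound.

**The first term of (3.2) is essential.** For $p<2$, estimation accuracy alone does not determine the regret.

**Theorem 3.4 (One action can change the rate).** *Let $1<p<2$ and $d\ge d_0(p)$. There is a set $\mathcal A\subset B_2^{d+1}$ of at most $4d^{q/2}$ actions with the following properties, where $\mathcal A_0=\mathcal A\cup\{0\}$, $0<\delta<1/16$ and $\ell=\log(1/\delta)$.*

*(a) $K_\infty(\mathcal A)\asymp d^{q/2}$, whereas $K_\infty(\mathcal A_0)\asymp d$.*

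*(b) On either set and for any $0<g\le1$, all means can be estimated to within $g$, with probability $1-\delta$, from $C_pd\,g^{-q}\log(d/\delta)$ pulls.*

*(c) Let $T\ge T_0(p,d,\delta)$, and consider a policy on $\mathcal A_0$. Suppose that for each noiseless instance and each $g>0$, with probability at least $1/2$, it makes at most $\frac12 16^{-q}d^{q/2}g^{-q}\ell$ pulls of actions with gap at least $g$. Then on some instance its regret is at least $c_p\sqrt d\,\ell^{1/q}T^{1/p}$ with probability greater than $\delta$.*

At the confidence levels of (1.3), the optimal coefficient on $\mathcal A_0$ is $(d\ell)^{1/q}$. By (b) and (c), a policy that attains it must sometimes play bad actions about $d^{q/2-1}$ times longer than is needed to identify them as bad.

## 4 Lower Bound: Every Action Set Contains a Code

We first define codes and show that they force regret. We then obtain a code from (3.2) by two applications of the minimax theorem.

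### 4.1 A Lower Bound from Codes

For $\theta_0\in B_2^d$, write $\Delta_i=\max_ja_j^\top\theta_0-a_i^\top\theta_0$.

**Definition 4.1.** Let $\rho,n>0$. A *$(\rho,n)$-code* consists of $\theta_0\in B_2^d$ and a finitely supported random vector $h\in B_2^d$ such that

$$\max_{j,k}\big\{(a_j-a_k)^\top h-\Delta_j-\Delta_k\big\}\ge\rho\quad\text{almost surely}, \tag{4.1}$$

$$n\,\mathbb E|a_i^\top h|^q\le1+\Delta_i/\rho\quad\text{for every }i. \tag{4.2}$$

Condition (4.1) ensures that no action is good for both $\theta_0+h$ and $\theta_0-h$. Condition (4.2) allows an action to be informative only in proportion to its cost. A low-coherence set gives a code with $\theta_0=0$ and $h=2\rho a_U$, where $U$ is uniform.

**Theorem 4.2 (Codes force regret).** *If $\mathcal A$ has a $(\rho,n)$-code, then for every policy and every $T$, some stationary instance satisfies*
$$\Pr(\mathrm{Reg}_T\ge\rho T/8)\ge\tfrac14e^{-T/n}.$$

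**Theorem 4.3 (Existence of codes).** *For every $n>0$, the set $\mathcal A$ has a $(G_n/3,n)$-code.*

### 4.2 A Hard Family with Rare Jumps

**Lemma 4.4.** *Let $\theta_0\in B_2^d$ and a finitely supported $h\in B_2^d$ satisfy (4.1). Fix a policy, and let $Q$ be the law of its actions on the noiseless instance with parameter $\theta_0/4$. Suppose that*
$$Q\Big(\sum_{t\le T}\mathbb E_h|a_{I_t}^\top h|^q\le2x\Big)\ge\frac12.$$
*Then some stationary instance has $\Pr(\mathrm{Reg}_T\ge\rho T/8)\ge\frac14e^{-x}$.*

*Proof.* For a value of $h$ and a sign $\sigma$, put
$$u_i=\sigma a_i^\top h/4,\qquad s_i=|2u_i|^q=2^{-q}|a_i^\top h|^q\le1/4.$$
Action $i$ pays $a_i^\top\theta_0/4$, plus a jump of size $u_i/s_i$ with probability $s_i$. There is no jump if $u_i=0$. The means are linear with parameter $(\theta_0+\sigma h)/4\in B_2^d$. Because $q(p-1)=p$, the centered $p$-th moment is at most
$$|u_i|^ps_i^{1-p}+|u_i|^p\le2^{-p}+4^{-p}<1.$$
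Each of these instances therefore satisfies (1.1).

Fix an action sequence $(i_t)$ and a value of $h$, and let $j,k$ attain the maximum in (4.1). Compare with $a_j$ when $\sigma=1$ and with $a_k$ when $\sigma=-1$. The two regrets of the sequence add up to at least
$$\frac14\sum_t\big[(a_j-a_k)^\top h-\Delta_j-\Delta_k+2\Delta_{i_t}\big]\ge\frac{\rho T}4.$$
Hence one of the two signs gives regret at least $\rho T/8$.

Now fix the policy's random seed, and let $(i_t)$ be the sequence it plays on the noiseless instance. On the instance $(h,\sigma)$, it plays the same sequence if no jump occurs. For either sign, this happens with probability $\prod_t(1-s_{i_t})\ge\exp(-2\sum_ts_{i_t})$. Average over the seed, over $h$, and over a uniform sign. By Jensen's inequality in $h$ and $2^{1-q}\le1/2$, the averaged probability of regret at least $\rho T/8$ is no smaller than
$$\frac12\,\mathbb E_Q\exp\Big(-\frac12\sum_t\mathbb E_h|a_{I_t}^\top h|^q\Big)\ge\frac14e^{-x}.$$
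Some pair $(h,\sigma)$ attains at least this average. ∎

*Proof of Theorem 4.2.* Let $E$ be the event $\sum_t\Delta_{I_t}\le\rho T$. If $Q(E)<1/2$, the noiseless instance itself has regret above $\rho T/4$ with probability above $1/2$. Otherwise, (4.2) gives $\sum_t\mathbb E_h|a_{I_t}^\top h|^q\le2T/n$ on $E$, and Lemma 4.4 applies with $x=T/n$. ∎

### 4.3 Finding the Code by Duality

*Proof of Theorem 4.3.* Let $\omega$ attain the maximum in (3.2), and put $\rho=G_n/3$. Write the Euclidean norm in (3.2) as $\max_{\theta\in B_2^d}\theta^\top(\bar a_{w(\omega)}-\bar a_\pi)$. The resulting objective is linear in $\theta$, and it is continuous and convex in $\pi$. The minimax theorem provides one $\bar\theta\in B_2^d$ at which it is at least $G_n$ for all $\pi$. In terms of the gaps of $\theta_0=\bar\theta/2$, this says

$$\mathbb E_\omega\big[W_{\pi,n}(a_J-a_{J'})-\Delta_J-\Delta_{J'}\big]\ge3\rho-2\sum_i\pi_i\Delta_i\quad\text{for all }\pi. \tag{4.3}$$

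Let $\mathcal H$ be the compact set of vectors $h\in B_2^d$ that satisfy the inequality in (4.1). Suppose $\sum_i\pi_i\Delta_i\le\rho$. By (4.3), some pair has $W_{\pi,n}(a_j-a_k)\ge\rho+\Delta_j+\Delta_k$. The vector $h$ that attains this width lies in $\mathcal H$ and satisfies

$$n\sum_i\pi_i|a_i^\top h|^q\le1. \tag{4.4}$$

Define $u(h)\in\mathbb R^N$ by $u_i(h)=n|a_i^\top h|^q/(1+\Delta_i/\rho)$. Given any $v\in\mathcal P_N$, form $\pi$ by placing mass $v_i/(1+\Delta_i/\rho)$ on each $i$ and the remaining mass on an action with zero gap. Then $\sum_i\pi_i\Delta_i\le\rho$, so (4.4) yields an $h\in\mathcal H$ with $\langle v,u(h)\rangle\le1$.

By the minimax theorem, the convex hull of $u(\mathcal H)$ contains a point whose coordinates are all at most one. This point is a finite mixture of vectors $u(h)$, and the mixing law satisfies (4.1) and (4.2). ∎

*Proof of the lower bounds in Theorem 3.2.* Taking $n=T$ in Theorems 4.2 and 4.3 gives $\mathfrak R_T\ge TG_T/(96e)$, and $TG_T=K_T^{1/q}T^{1/p}$.

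For part (a), let $n=T/\ell$ and use a $(G_{2n}/3,2n)$-code. The regret is at least $TG_{2n}/24$ with probability at least $\sqrt\delta/4>\delta$. Lemma 3.1(iv) gives $G_{2n}\ge2^{-1/q}G_n$, and $TG_n=(K_n\ell)^{1/q}T^{1/p}$. ∎

## 5 A Matching Upper Bound via Optimized Estimation

**Theorem 5.1.** *Let $n>0$, $\rho\ge G_n$ and $H=\max\{1,n\rho^q\}$. For every adaptive adversary, every fixed $j$ and every $x\ge0$, Algorithm 1 satisfies*
$$\mathrm{Reg}_T(j)\le C_p\,\rho\,\Big\{T+n\big[1+x+\log(1+N/H)\big]\Big\} \tag{5.1}$$
*with probability at least $1-e^{-x}$.*

### 5.1 Choosing the Design and the Estimates

The algorithm maintains positive weights $w\in\mathcal P_N$ and estimates the advantages $(a_i-\bar a_w)^\top\theta_t$. If it samples $I\sim\pi$ and observes $Y$, then $c_{iI}Y/\pi_I$ has mean $(\sum_jc_{ij}a_j)^\top\theta_t$. Direct and least-squares estimates correspond to two particular choices of the coefficients $c_{ij}$. We optimize over all choices.

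Put $\eta=1/(n\rho)$ and $\beta_i=1+Hw_i$. The cost of the estimate for action $i$ is its bias plus a moment term:

$$b_i(\pi,c)=\Big\|a_i-\bar a_w-\sum_jc_{ij}a_j\Big\|_2+32(\eta\beta_i)^{p-1}\sum_j|c_{ij}|^p\pi_j^{1-p}.$$

As before, $c_{ij}=0$ whenever $\pi_j=0$. In each round we solve

$$V(w)=\min_{\pi\in\mathcal P_N,\ c\in\mathbb R^{N\times N}}\Big\{\|\bar a_\pi-\bar a_w\|_2+\sum_iw_ib_i(\pi,c)\Big\}. \tag{5.2}$$

This program is convex, because $|c|^p\pi^{1-p}$ is the perspective of $|c|^p$. Its minimum is attained by lower semicontinuity and coercivity in $c$.

### 5.2 The Algorithm

**Algorithm 1: Design FTRL** (inputs $n$ and $\rho$).

If $\rho\ge D/128$, play one fixed action throughout. Otherwise, set $Z=0\in\mathbb R^N$ and repeat the following steps in every round.

1. Set $w_i=\big[H(e^{\lambda-Z_i}-1)\big]^{-1}$, where $\lambda>\max_iZ_i$ is chosen so that $\sum_iw_i=1$.
2. Solve (5.2) to obtain $\pi$, $c$ and the costs $b_i$.
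3. Play $I\sim\pi$ and observe $Y$.
4. Let $\widehat X_i$ be $X_i=\eta c_{iI}Y/\pi_I$ clipped to $[-1/(8\beta_i),\,1/(8\beta_i)]$.
5. Add $z_i=\widehat X_i+2\eta b_i$ to $Z_i$ for every $i$.

Step 1 is FTRL with a separable regularizer whose second derivative is $1/(w_i(1+Hw_i))$. It acts as entropy on weights below $1/H$ and as a logarithmic barrier on larger weights. This is what replaces $\log N$ by $\log(1+N/H)$.

### 5.3 The Value of the Design Program

Definition (3.2) controls the average width, which is the quantity that the lower bound can use. The algorithm needs the average of its $p$-th power. The following lemma passes from one to the other at constant cost.

**Lemma 5.2 (From mean width to $p$-th moments).** *For each $w\in\mathcal P_N$ there is a $\pi\in\mathcal P_N$ such that*
$$\pi\ge w/2,\qquad\|\bar a_\pi-\bar a_w\|_2\le G_n,\qquad\sum_iw_iW_{\pi,n}(a_i-\bar a_w)^p\le C_pG_n^p.$$

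*Proof.* Suppose first that $p<2$. Let $\omega=w\otimes w$, and let $S_1$ be its support. Given a nonempty set $S_k$, put
$$m_k=\omega(S_k),\qquad\omega^k=\omega(\,\cdot\mid S_k),\qquad w^k=w(\omega^k).$$
Let $\pi^k$ attain the inner minimum in (3.2) for $\omega^k$, and define
$$S_{k+1}=\{(i,j)\in S_k:W_{\pi^k,n}(a_i-a_j)>2G_n\}.$$
Markov's inequality gives $m_{k+1}\le m_k/2$, so the process ends after finitely many steps. Set
$$\alpha_k=\frac{m_k}{4k^2},\qquad\pi=w+\sum_k\alpha_k(\pi^k-w^k).$$
Since $m_kw^k\le w$ and $\sum_k1/(4k^2)<1/2$, we have $\pi\ge w/2+\sum_k\alpha_k\pi^k$. In particular $\pi\in\mathcal P_N$. Moreover, $\|\bar a_\pi-\bar a_w\|_2\le\sum_k\alpha_kG_n\le G_n$.

By Lemma 3.1(i), each pair in $S_k\setminus S_{k+1}$ has width at most $2G_n\alpha_k^{-1/q}$ under $\pi$. Using $p/q=p-1$, we get
$$\mathbb E_\omega W_{\pi,n}(a_J-a_{J'})^p\le(2G_n)^p\sum_km_k^{2-p}(4k^2)^{p-1}\le16\,G_n^p\sum_{k\ge1}k^22^{-(k-1)(2-p)}.$$
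The series converges. Jensen's inequality in $J'$ finishes this case.

For $p=2$, take $\pi=w$. With $A_w=\mathrm{Id}+n\sum_iw_ia_ia_i^\top$, the sum to be bounded equals
$$F(w)=\frac1n\operatorname{tr}(\mathrm{Id}-A_w^{-1})-\bar a_w^\top A_w^{-1}\bar a_w.$$
The maps $A\mapsto\operatorname{tr}A^{-1}$ and $(x,A)\mapsto x^\top A^{-1}x$ are convex, so the nonnegative function $F$ is concave. Let $\pi^\circ$ attain $G_n^\circ$, and put $v=(w+\pi^\circ)/2$. Parts (i) and (iii) of Lemma 3.1 give
$$F(w)\le2F(v)\le4\max_iW_{\pi^\circ,n}(a_i-\bar a_v)^2\le4G_n^2.\qquad∎$$

**Lemma 5.3.** *If $\rho\ge G_n$, then $V(w)\le C_p\rho$ for every positive $w\in\mathcal P_N$.*

*Proof.* Take $\pi$ from Lemma 5.2, and write $W_i=W_{\pi,n}(a_i-\bar a_w)$.

If $w_i\le1/H$, then $\beta_i\le2$. The coefficients from Lemma 3.1(ii) give
$$b_i\le W_i+32(2\eta n)^{p-1}W_i^p\le W_i+64\rho^{1-p}W_i^p.$$

If $w_i>1/H$, then $H=n\rho^q$ and $\beta_i\le2Hw_i$. Use the direct estimate $c_{ij}=\mathbf 1\{i=j\}-w_j$, which has no bias. Since $\pi\ge w/2$, we have $\sum_j|c_{ij}|^p\pi_j^{1-p}\le4w_i^{1-p}$. Hence
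$$b_i\le256(\eta H)^{p-1}=256\rho^{(q-1)(p-1)}=256\rho.$$

Sum these bounds with weights $w_i$, and apply Lemma 5.2 and Jensen's inequality. ∎

Appendix A.2 derives Theorem 5.1 from Lemma 5.3 by a potential argument.

### 5.4 Tuning

*Proof of the upper bounds in Theorem 3.2.* For $\ell\ge1$, set

$$K=K_{T/\ell},\qquad L=\ell+\Lambda(K),\qquad n=T/L,\qquad\rho=(K/n)^{1/q}. \tag{5.3}$$

Since $n\le T/\ell$, Lemma 3.1(iv) gives $\rho\ge G_n$. Theorem 5.1 then yields, with probability at least $1-e^{-x}$,

$$\mathrm{Reg}_T(j)\le C_p(1+x/\ell)\,(KL)^{1/q}T^{1/p}. \tag{5.4}$$

For part (a), take $x=\ell$ and let $j$ be an optimal action. If $\delta\le1/N$, then $L\le3\ell$, and taking $x=2\ell$ permits a union bound over all $j$. For part (b), take $\ell=1$ and integrate over $x$. ∎

Appendix A.3 obtains (5.4) without knowledge of $K$. The two halves of the argument also show that codes characterize $G_n$.

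**Corollary 5.4.** *The supremum of the $\rho$ for which $\mathcal A$ has a $(\rho,n)$-code lies between $G_n/3$ and $C_pG_n$.*

*Proof.* Theorem 4.3 gives the lower bound. Given a $(\rho,n)$-code, apply Theorem 4.2 to Algorithm 1 with inputs $n$ and $G_n$. Take $x=T/n+2$ in (5.1). Since $e^{-x}<\frac14e^{-T/n}$, we obtain
$$\rho T/8\le C_pG_n\{2T+n[3+\log(1+N)]\}.$$
Let $T\to\infty$. ∎

## 6 Conclusion

At high confidence, every finite heavy-tailed linear bandit is as hard as a multi-armed bandit with $K$ arms, where $K$ is given by (3.2). Up to constants, the same number measures the best code that the action set contains. For spanning sets and long horizons, it is always of order $d$ when $p=2$. When $p<2$ it ranges from $d$ to $d^{q/2}$, and one action can move it across that whole range.

The main question left open is which further property of an action set determines the logarithmic factor in its expected regret. This matters most for exponentially large sets. For such sets it would also be useful to implement Design FTRL without listing the actions.

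## A Design FTRL: Remaining Proofs

### A.1 Proof of Lemma 3.1

(i) For $x\ne0$, the quantity $W_{\pi,n}(x)^{-q}=\min\{\|\theta\|_{\pi,n}^q:x^\top\theta=1\}$ is positive and concave in $\pi$. Since $s\mapsto s^{-1/q}$ is convex and decreasing, $W_{\pi,n}(x)$ is convex in $\pi$. It is continuous because the norms (3.1) vary continuously with $\pi$ and dominate $\|\cdot\|_2$. The two inequalities follow from $\|\theta\|_{\pi,n}^q\ge n\pi_i|a_i^\top\theta|^q$ and $\|\theta\|_{\pi,n}^q\ge\alpha\|\theta\|_{\pi',n}^q$.

(ii) The map $\theta\mapsto(\theta,(a_j^\top\theta)_{j:\pi_j>0})$ embeds the norm (3.1) isometrically in the $\ell_q$-sum of $\ell_2^d$ and $L_q(n\pi)$. By the Hahn–Banach theorem, $W_{\pi,n}(x)$ is the least norm of an extension of $\theta\mapsto x^\top\theta$ to that space. The extensions are the pairs $(x-\sum_jc_ja_j,\,c)$, and their dual norms give the formula.

(iii) Drop the first term of (3.2) and exchange the maximum and minimum, using (i). This gives $G_n\ge G_n^\circ$. For the other inequality, take a pair at distance $D$ and put $\theta=(a_j-a_k)/D$. Then $\|\theta\|_{\pi,n}^q\le1+n$ for every $\pi$.

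(iv) The function $n^{1/q}W_{\pi,n}$ is dual to the norm $n^{-1/q}\|\cdot\|_{\pi,n}$, which decreases with $n$. So $n^{1/q}G_n$ is nondecreasing. For $w=w(\omega)$ and any $x\in\mathbb R^d$, the triangle inequality gives

$$\mathbb E_\omega W_{\pi,n}(a_J-a_{J'})\le2\sum_iw_iW_{\pi,n}(a_i-x). \tag{A.1}$$

Take $\pi=w$ and $x=0$. By (i), the sum is at most $n^{-1/q}\sum_iw_i^{1/p}\le(N/n)^{1/q}$. Next let $\Sigma=\sum_iw_ia_ia_i^\top$. Since $q\ge2$, we have $\|\theta\|_{w,n}\ge n^{1/q}(\theta^\top\Sigma\theta)^{1/2}$. The same sum is therefore at most $n^{-1/q}\sum_iw_i(a_i^\top\Sigma^\dagger a_i)^{1/2}\le n^{-1/q}\sqrt d$. ∎

### A.2 Proof of Theorem 5.1

If $\rho\ge D/128$, the regret is at most $DT\le128\rho T$. Assume from now on that $\rho<D/128$. We use the hypothesis $\rho\ge G_n$ only through its two consequences

$$\rho\ge D(1+n)^{-1/q},\qquad V(w)\le C_p\rho\ \text{ in every round played}. \tag{A.2}$$

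**Size of the updates.** The first inequality gives $1+n\ge(D/\rho)^2$, and hence $2n\ge(D/\rho)^2$. It follows that

$$\eta D^2\le2\rho,\qquad\eta HD=\max\{\eta D,\rho^{q-1}D\}\le1/32. \tag{A.3}$$

Every $w_i$ is positive, so the solution of (5.2) minimizes each $b_i$ for its own $\pi$. Comparing with zero coefficients shows that $b_i\le D$. Since $\beta_i\le2H$, we obtain

$$\eta\beta_ib_i\le1/16,\qquad|z_i|\le1/(4\beta_i). \tag{A.4}$$

**The potential.** Define
$$\Phi(Z)=\min_{\lambda>\max_iZ_i}\Big\{\lambda-\frac1H\sum_i\log(1-e^{Z_i-\lambda})\Big\}.$$
The objective is convex in $\lambda$, and its derivative vanishes at the value chosen in Step 1. Clearly $\Phi(Z)\ge\max_iZ_i$. The choice $\lambda=\log(1+N/H)$ gives $\Phi(0)\le1+\log(1+N/H)$.

Keep the current $\lambda$ and put $u_i=Hw_i(e^{z_i}-1)$. Then
$$\frac{1-e^{Z_i+z_i-\lambda}}{1-e^{Z_i-\lambda}}=1-u_i.$$
By (A.4), $(e^{z_i}-1)^2\le2z_i^2$ and $|u_i|\le1/2$. In particular, $\lambda$ remains feasible for $Z+z$. The inequalities $-\log(1-u)\le u+u^2$ and $e^z-1\le z+z^2$ now give
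$$\Phi(Z+z)-\Phi(Z)\le\frac1H\sum_i(u_i+u_i^2)\le\xi:=\sum_iw_i(z_i+2\beta_iz_i^2).$$

Let $r_i=(a_i-\bar a_w)^\top\theta_t$ and $\zeta=\eta(\bar a_w-a_I)^\top\theta_t$. Restoring the time index and summing over rounds, we get

$$\eta\,\mathrm{Reg}_T(j)\le\Phi(0)+\sum_t(\eta r_{t,j}-z_{t,j})+\sum_t\xi_t+\sum_t\zeta_t. \tag{A.5}$$

**Conditional moments.** Condition on the past and on the adversary's current choice. Minkowski's inequality gives $\mathbb E[|Y|^p\mid I]\le2^p\le4$. Hence
$$(8\beta_i)^{p-1}\mathbb E|X_i|^p\le32\eta(\eta\beta_i)^{p-1}\sum_j|c_{ij}|^p\pi_j^{1-p}.$$
Also, $|\mathbb EX_i-\eta r_i|\le\eta\|a_i-\bar a_w-\sum_jc_{ij}a_j\|_2$. Clipping at a level $s$ satisfies $|X-\widehat X|\le s^{1-p}|X|^p$ and $\widehat X^2\le s^{2-p}|X|^p$. With $s=1/(8\beta_i)$, these facts and (A.4) yield

$$|\mathbb E\widehat X_i-\eta r_i|\le\eta b_i,\qquad\beta_i\mathbb E\widehat X_i^2\le\frac{\eta b_i}8,\qquad\beta_i\mathbb Ez_i^2\le\frac{\eta b_i}4+8\beta_i\eta^2b_i^2\le\eta b_i. \tag{A.6}$$

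We apply the bound $\mathbb Ee^U\le\exp(\mathbb EU+\mathbb EU^2)$, valid when $|U|\le1$, three times.

- For $U=-\widehat X_j$, (A.6) gives $\mathbb Ee^{\eta r_j-z_j}\le\exp(-2\eta b_j+\eta b_j+\eta b_j/8)\le1$.
- For $U=\xi$, note that $\sum_iw_ir_i=0$ and $|\xi|\le\frac32\sum_iw_i|z_i|\le1$. So $\mathbb E\xi\le5\eta V(w)$ and $\mathbb E\xi^2\le\frac94\eta V(w)$, which gives $\mathbb Ee^\xi\le e^{8\eta V(w)}$.
- For $U=\zeta$, we have $|\zeta|\le\eta D\le1$ and $\mathbb E\zeta\le\eta V(w)$. By (A.3), $\mathbb Ee^\zeta\le e^{\eta V(w)+2\eta\rho}$.

**Conclusion.** By (A.2) and iterated conditioning, each of the three sums in (A.5) has exponential moment at most $\exp(C_p\eta\rho T)$. By Markov's inequality and a union bound, with probability at least $1-e^{-x}$ all three are at most $C_p\eta\rho T+x+\log3$. Multiplying (A.5) by $1/\eta=n\rho$ gives (5.1). ∎

### A.3 Tuning without Knowledge of $K$

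Let $n_0=T/\ell$. Run Algorithm 1 with a guess $k$ in place of $K$ in (5.3), starting from $k=n_0D^q/(1+n_0)$. This is at most $K$ by Lemma 3.1(iii). Whenever $V(w)$ exceeds the bound of Lemma 5.3, multiply $k$ by $4^q$ and restart before playing.

Every guess satisfies $\rho^q=k/n\ge D^q/(1+n)$, because $n\le n_0$. So (A.2) holds throughout each run. The one-round estimates of Appendix A.2 remain valid for a run that starts and ends at stopping times, and hence (5.1) applies to each run.

The first guess $k^*\ge K$ in this sequence is never abandoned, and $\rho(k^*)\le4\rho(K)$. Moreover,
$$L(k)\le(1+q\log4)\,L(4^qk)\le2^qL(4^qk),$$
so $\rho$ at least doubles at every restart. Apply (5.1) to the guess $4^{-qs}k^*$, with $x+s+1$ in place of $x$, for $s=0,1,\dots$. The failure probabilities add up to less than $e^{-x}$. The regrets add up to at most $C_p\rho(K)T\sum_s2^{-s}(1+s+x/\ell)$, which gives (5.4).

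## B Evaluating the Effective Number of Arms

### B.1 Proof of Proposition 3.3

All the lower bounds use one observation. Suppose that a finitely supported random vector $h$ satisfies $\max_{j,k}(a_j-a_k)^\top h\ge1$ almost surely. Then

$$K_\infty\ge\Big(\max_i\mathbb E|a_i^\top h|^q\Big)^{-1}. \tag{B.1}$$

Indeed, for each $\pi$, some value of $h$ has $\|h\|_{\pi,n}^q\le\mathbb E\|h\|_2^q+n\max_i\mathbb E|a_i^\top h|^q$. Apply Lemma 3.1(iii) and let $n\to\infty$.

**(a)** The Kiefer–Wolfowitz theorem provides $\pi\in\mathcal P_N$ such that $\Sigma=\sum_i\pi_ia_ia_i^\top$ satisfies $a_i^\top\Sigma^{-1}a_i\le d$ for all $i$, with equality on the support of $\pi$. Draw $U\sim\pi$ and let $h_0=\Sigma^{-1}a_U/d$. Then $|a_i^\top h_0|\le1$, so
$$\mathbb E|a_i^\top h_0|^q\le\mathbb E(a_i^\top h_0)^2\le1/d.$$
For each value of $U$, we have $a_U^\top h_0=1$ and $\sum_i\pi_i(a_i^\top h_0)^2=1/d\le1/2$. Thus some action has $a_k^\top h_0\le3/4$. Apply (B.1) to $4h_0$.

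**(b)** Apply (B.1) to $h=2a_U$ with $U$ uniform. Here $\mathbb E|a_i^\top h|^q\le2^q(1/N+\kappa^q)$.

**(c)** Let $r=\lceil q/2\rceil$, and let $R$ be the dimension of the span of the functions $i\mapsto(a_i^\top\theta)^r$. We show that $K_\infty\le2^qR$ for every action set. Passing to powers in this way is familiar from $L_q$ regression with Vandermonde matrices (Meyer et al., 2022).

Fix $w$, and discard the indices with $w_i=0$ or $a_i=0$. Put
$$\phi_i=\max\Big\{|a_i^\top\theta|^q:\sum_jw_j|a_j^\top\theta|^q\le1\Big\}.$$
Let $\theta_i$ attain this maximum, and set $g_i(j)=a_j^\top\theta_i/\phi_j^{1/q}$ and $\mu_j=w_j\phi_j$. Then $|g_i|\le1=|g_i(i)|$ and
$$\sum_j\mu_jg_i(j)^{2r}\le\sum_j\mu_j|g_i(j)|^q\le1.$$
The functions $g_i^r$ span a space of dimension at most $R$. Let $(\psi_l)$ be an orthonormal basis of that space in $L_2(\mu)$. The Cauchy–Schwarz inequality gives $1=g_i(i)^{2r}\le\sum_l\psi_l(i)^2$. Summing against $\mu$ yields $\sum_iw_i\phi_i\le R$.

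Since $W_{w,n}(a_i)\le(\phi_i/n)^{1/q}$, inequality (A.1) with $\pi=w$ and Jensen's inequality give $G_n\le2(R/n)^{1/q}$. For monomial features, $R\le\binom{rk+m}{m}\le r^md$. Part (a) supplies the matching lower bound.

**(d)** We use the inequality of Rosenthal (1970). For independent centered variables and $q\ge2$, it states that
$$\mathbb E\Big|\sum_lX_l\Big|^q\asymp\sum_l\mathbb E|X_l|^q+\Big(\sum_l\mathbb EX_l^2\Big)^{q/2}.$$

For the lower bound, choose $h$ so that $a^\top h=m^{-1}\sum_l\sigma_l\mathbf 1\{i_l=U_l\}$, with independent uniform signs $\sigma_l$ and independent uniform indices $U_l\in[k]$. The maximum and minimum of this function differ by one. At any fixed action, its $q$-th moment is at most $C_pm^{-q}[m/k+(m/k)^{q/2}]$. So (B.1) gives $K_\infty\ge c_p\min\{m^{q-1}k,(mk)^{q/2}\}$.

For the upper bound, fix $w$, let $\mu_1,\dots,\mu_m$ be its block marginals, and let $\pi$ be their product. Then $\bar a_\pi=\bar a_w$. Write $(a-\bar a_w)^\top\theta=\sum_lf_l(i_l)$, where $f_l$ is centered under $\mu_l$. If $\|\theta\|_{\pi,n}\le1$, Rosenthal's inequality gives $\sum_l\|f_l\|_{L_q(\mu_l)}^q\le C_p/n$. Hölder's inequality then yields
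$$W_{\pi,n}(a-\bar a_w)\le C_pn^{-1/q}\Big(\sum_l\mu_l(i_l)^{1-p}\Big)^{1/p}.$$
Under $w$, the inner sum has mean at most $mk^{p-1}$. By (A.1), $K_n\le C_pm^{q-1}k$. Lemma 3.1(iv) gives the other term of the minimum. ∎

### B.2 Proof of Theorem 3.4

**The action set.** Let $M=\lceil d^{q/2}\rceil$, so that $M\ge d+1$. Draw $2M$ independent uniform vectors from $\{\pm d^{-1/2}\}^d$. Khintchine's inequality bounds the $q$-th moment of each pairwise inner product by $(q/d)^{q/2}$. Hence, for some outcome, at least $M$ of the vectors satisfy $\sum_{j\ne i}|v_i^\top v_j|^q\le8q^{q/2}$.

Keep $M$ such vectors and perturb them slightly inside the cube. With $A=2+8q^{q/2}$, we can arrange that
$$\|v_i\|_\infty\le d^{-1/2},\qquad\|v_i\|_2^2\ge\tfrac12,\qquad\sum_j|v_i^\top v_j|^q\le A,$$
and that any $d+1$ of the vectors $(v_i,1)$ are linearly independent. For a small $\varepsilon\le1/(2\sqrt d)$, fixed below, let $\mathcal A$ consist of
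$$x_i=\tfrac\varepsilon2(v_i,1)\quad(i\le M),\qquad y_l^\pm=\tfrac12(\pm e_l,1)\quad(l\le d).$$
Each $x_i$ is a linear combination of the $y_l^\pm$ whose absolute coefficients sum to at most $\varepsilon(\|v_i\|_1+1)\le2\varepsilon\sqrt d\le1$.

**Part (b).** By the last observation, it suffices to estimate the means of the $2d$ actions $y_l^\pm$. Under (1.1), median-of-means estimates one mean to within $g$, with failure probability $\delta/(2d)$, from $C_pg^{-q}\log(d/\delta)$ samples (Bubeck et al., 2013).

**The set $\mathcal A_0$ is easy.** Fix $w$. Let $F$ index the $d+1$ actions $x_i$ of largest weight, and let $t$ be the smallest of those weights. Write
$$(0,1)=\sum_{i\in F}\lambda_i(v_i,1).$$
Then $\sum_i\lambda_i=1$, and $|\lambda_i|\le R$ for some $R\ge1$ that depends only on the vectors $v_i$.

Put $\tau=t/(2R)$ and obtain $\pi$ from $w$ as follows. Subtract $\tau\lambda_i$ from the weight of $x_i$ for each $i\in F$. Add $\tau\varepsilon/(2d)$ to each $y_l^\pm$, and add $\tau(1-\varepsilon)$ to the zero action. Then $\pi\ge w/2$ is a probability vector with $\bar a_\pi=\bar a_w$.

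We bound the sum in (A.1) with $x=0$. By Lemma 3.1(i), the $3d+1$ actions $y_l^\pm$ and $x_i$ with $i\in F$ contribute at most $(2(3d+1)/n)^{1/q}$. The remaining $x_i$ have weight at most $t$, so they contribute nothing if $t=0$. If $t>0$, expressing them through the $y_l^\pm$ bounds their contribution by
$$Mt\cdot2\varepsilon\sqrt d\,\Big(\frac{4dR}{nt\varepsilon}\Big)^{1/q}\le2M\sqrt d\,(4dR)^{1/q}\varepsilon^{1/p}n^{-1/q}.$$
Fix $\varepsilon$ so small that this is at most $n^{-1/q}$. Then $K_\infty(\mathcal A_0)\le C_pd$. Proposition 3.3(a) gives the reverse inequality.

**The set $\mathcal A$ is hard.** For large $n$, put
$$\gamma=\sqrt d\,(An)^{-1/q},\qquad\rho=\gamma/8,\qquad h=(\gamma/\varepsilon)(v_U,0),$$
with $U$ uniform on $[M]$. Then $\|h\|_2\le1$ and

$$x_U^\top h\ge\frac\gamma4,\qquad n\,\mathbb E|x_i^\top h|^q\le\frac14,\qquad|(y_l^\pm)^\top h|\le\frac\gamma{2\varepsilon\sqrt d}. \tag{B.2}$$

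Take $\theta_0=(0,-1)$. On $\mathcal A$, the $x_i$ have gap zero and the $y_l^\pm$ have gap at least $1/4$. For $d\ge d_0(p)$, each $U$ has an index $k$ with $|v_k^\top v_U|\le(A/M)^{1/q}\le1/4$. Then $(x_U-x_k)^\top h\ge\rho$, which is (4.1).

Condition (4.2) holds at the $x_i$ by (B.2). At the $y_l^\pm$, its left side is at most $\varepsilon^{-q}$, while its right side tends to infinity with $n$. So $(\theta_0,h)$ is a $(\rho,n)$-code for large $n$, and Corollary 5.4 gives $K_\infty(\mathcal A)\ge c_pd^{q/2}$. Together with Lemma 3.1(iv), this proves part (a).

**Part (c).** Work on $\mathcal A_0$. Take $n=T/\ell$, use the same $\gamma$, $\rho$ and $h$, and let $\theta_0=(0,-\gamma/(4\varepsilon))$. Both $h$ and $\theta_0$ lie in the unit ball when $T$ is large. The zero action is optimal for $\theta_0$, and the $x_i$ have gap $\gamma/8$. By (B.2), the pair $(x_U,0)$ verifies (4.1).

On the noiseless instance $\theta_0/4$, the actions $y_l^\pm$ have gap $g=\gamma/(32\varepsilon)$, and (B.2) gives $|(y_l^\pm)^\top h|\le16g/\sqrt d$. By the assumption on the policy, with probability at least $1/2$,
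$$\sum_t\mathbb E_h|a_{I_t}^\top h|^q\le\frac T{4n}+\frac{d^{q/2}g^{-q}\ell}{2\cdot16^q}\Big(\frac{16g}{\sqrt d}\Big)^q\le\ell.$$
Lemma 4.4 with $x=\ell/2$ now gives an instance on which the regret is at least $\gamma T/64=c_p\sqrt d\,\ell^{1/q}T^{1/p}$, with probability at least $\sqrt\delta/4>\delta$. ∎
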